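# Polynomial-Time Limits of Coding in Overloaded MIMO Gaussian Channels under the Learning With Errors Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical mechanics studies of coded multiple-input multiple-output (MIMO) Gaussian channels find a practical decoding limit below the theoretical one. We show that with many transmitters and low noise no code removes this gap, unless the Learning With Errors (LWE) problem is easy. The channel has $L$ binary transmitters, $O$ jointly decoding receivers, and gains with independent standard Gaussian fluctuations. The running time of a scheme includes its adaptation to the gains.

For zero-mean gains, load $L/O\sim a\log_2L$ and noise amplitude $L^{-c}$ with $c>a$, Shannon's limit is one bit per transmitter. Under the standard LWE hypothesis, polynomial-time schemes carry at most $1/(2a)+o(1)$ bits per transmitter. Stronger forms of the hypothesis give matching upper and lower bounds in two regimes. For zero-mean gains, inverse-polynomial noise and $\log\log L\ll\log O\ll\log L$, the best polynomial-time sum rate is asymptotic to $\frac12O\log_2L$ with separate encoders, and to twice this value with a joint encoder that knows the gains. For one receiver and noise amplitude $2^{-L^\lambda}$, $0<\lambda\le1$, it is the square root of Shannon's limit up to a factor $L^{o(1)}$.

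## 1. Introduction

The theory of disordered systems assigns two thresholds to a decoding problem. The thermodynamical threshold tells when the received signal determines the message, and the dynamical one tells when an iterative algorithm finds it. This distinction has shaped the study of low-density parity-check (LDPC) codes [2] and of multi-user detection [3].

Alamino and Saad [1] studied both thresholds for binary-input MIMO Gaussian channels with a few users, independent LDPC codes and joint decoding. Their practical limits lie well below Shannon's. They proposed network coding, that is, joint encoding by the transmitters, as a remedy, and left open the case of many transmitters and receivers. Behind both suggestions lies one question: does the gap belong to the code or to the channel?

In several settings it belongs to the code. Concatenated, spatially coupled and polar codes close it for one user, or for a fixed number of users [4–6]. With Gaussian inputs, successive cancellation closes it for any number of users [7]. For large random matrices and discrete inputs, message passing with matched codes reaches capacity provided that the uncoded state evolution has a single fixed point [8].

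Here we show that, under lattice hardness hypotheses, the gap belongs to the channel when the inputs are discrete, the load is high and the noise is low. The central result is an unconditional reduction: any scheme whose rate exceeds an explicit bound solves LWE [9]. If LWE is hard, and the noise is polynomially small and $O$ not too small, polynomial-time systems therefore obey a log-determinant capacity bound with a *noise floor* of order $1/\ln L$, however far below it the true noise lies. The bound covers every code and every decoder of polynomial cost. We then give schemes that match the reduction in the two regimes described in the abstract. In one of them network coding doubles the practical limit.

Earlier hardness results for this channel concern particular search problems. Optimal detection is NP-hard in the worst case [10]. A reduction from lattice problems to MIMO detection with very large constellations was proposed in [11] and is re-examined in [12]. Vafa and Vaikuntanathan [13] derived from lattice problems the hardness of finding a binary vector with a small image under a Gaussian matrix. Such results do not bound the rate of communication, since a code may avoid the hard instances. Gaps between efficient and unrestricted rates have recently been proved for specially constructed quantum channels [14], and for entanglement distillation using lossy functions built from LWE [15]. We know of no earlier converse of this kind for a Gaussian channel.

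The method comes from cryptography. Replacing a random map by an indistinguishable one with a small image is the idea of lossy functions [16], developed for LWE in [17–19]. The passage from modular to Gaussian matrices follows [13, 20, 21], and a related packing of many equations into one real number appears in [13]. Our contribution is a lossy version of the Gaussian interference matrix whose capacity is correct to leading order, and the coding theorems that follow from it.

Section 2 sets out the model and section 3 the general bound. Sections 4 and 5 treat random interference and the multiple access channel. The longer proofs are in the appendices.

## 2. The Model

There are $L$ transmitters and $O\le L$ receivers, and $\alpha=L/O$ is the *load*. A block of $M$ channel uses is described by

$$r=St+\nu,\qquad S=\bar S+G. \tag{1}$$

The input $t$ is an $L\times M$ matrix, and the entries of $\nu$ are independent $\mathcal N(0,\sigma^2)$ variables. The $O\times L$ *interference matrix* $S$ is constant during the block. Its mean $\bar S$ is deterministic, and $G$ has independent $\mathcal N(0,1)$ entries. After rescaling, this includes the deterministic matrices of [1] with an inverse-polynomial Gaussian perturbation of the gains.

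The input alphabet is $\mathcal A=\{\pm1\}$ unless stated otherwise, and we then put $Q=1$. We also allow $\mathcal A=\{-Q,\dots,Q\}$. Limits are taken as $L\to\infty$, with $\max|\bar S_{ji}|$, $Q$, $\sigma$ and $\log(1/\sigma)$ bounded above by a fixed power of $L$. We write $\log$ for $\log_2$, $\langle\cdot\rangle$ for expectation and $\|\cdot\|$ for the Euclidean or Frobenius norm.

A *scheme* sends a uniform message $w\in\{0,1\}^N$ at sum rate $\mathcal R=N/M$. All parties share a random string $\xi$. We distinguish three kinds of encoder.

- A *network* encoder computes $t$ from $(w,S,\xi)$.
- It is *separate* if $w$ is divided into parts $w_1,\dots,w_L$ and row $i$ of $t$ depends only on $(w_i,S,\xi)$.
- It is *blind* if it does not use $S$.

The LDPC encoders of [1] are separate and blind. The decoder estimates $w$ from $(r,S,\xi)$. The success probability is averaged over $w$, $S$, $\xi$ and $\nu$.

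A scheme has *size* $T$ if $M$, $N$ and the length of $\xi$ are at most $T$, and the encoder and decoder are Boolean circuits with at most $T$ gates. They read real numbers to at most $T$ binary digits on each side of the point. A blind encoder is exempt from the gate limit and may use any codebook. Schemes are *polynomial* if $T$ is bounded by a fixed power of $L$. The circuits may depend arbitrarily on $L,O,\sigma$ and $\bar S$, but all computation on the realised matrix $S$ counts towards $T$.

A sequence of rates is *attainable* if schemes of at least these rates succeed with probability tending to one. It is *practical* if the schemes can be chosen polynomial. For Shannon's limit, $\mathcal C\sim F$ means that for every $\epsilon>0$ the rate $(1-\epsilon)F$ is attainable and $(1+\epsilon)F$ is not. The statement $\mathcal C=L^{x+o(1)}$ has the same meaning with the rates $L^{x-\epsilon}$ and $L^{x+\epsilon}$. The symbol $\mathcal C_{\rm p}$ is used in the same way for practical rates.

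We now state the hardness hypotheses. Let $\chi_k$ be the law of an $\mathcal N(0,k)$ variable rounded to the nearest integer and conditioned to lie in $[-k,k]$. Let $q$ be a power of two. The LWE problem with $n$ samples is to distinguish

$$(B,\ B\mathbf c+\mathbf e\bmod q)\qquad\text{from}\qquad(B,\ \mathbf u), \tag{2}$$

where $B\in\mathbb Z_q^{n\times k}$ and $\mathbf u\in\mathbb Z_q^n$ are uniform, $\mathbf c\sim\chi_k^k$ and $\mathbf e\sim\chi_k^n$, all independently. The *advantage* of a test is the difference between its two acceptance probabilities. Call $(k,q)$ *$T$-hard* if, for all $n\le T$, no circuit of size $T$ has advantage $1/T$ or more.

- **(H1)** For every $c$, all large $k$ and all $q\le k^c$, the pair $(k,q)$ is $k^c$-hard.
- **(H2)** For every $c$ and $\epsilon>0$, all large $k$ and all $q\le2^{k^{1-\epsilon}}$, it is $k^c$-hard.
- **(H3)** For some $\delta>0$, all large $k$ and all $q\le2^{k^\delta}$, it is $2^{k^\delta}$-hard.

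Hypothesis (H1) is the standard one. By [9, 22, 23], it holds unless polynomial-size quantum circuits can approximate the worst-case shortest independent vectors problem within a polynomial factor. Hypotheses (H2) and (H3) are its usual strengthenings to subexponential modulus and to subexponential time.

## 3. Lossy Channel Analysis

The encoder enters the bound only through the power it delivers. Let $t$ and $\tilde t$ encode two independent messages with the same $S$ and $\xi$. A deterministic $O\times O$ matrix $\Sigma\succeq I$ is a *power bound* for the scheme if

$$\big\langle\|\Sigma^{-1/2}S(t-\tilde t)\|^2\big\rangle\le2OM. \tag{3}$$

The following choices are verified in Appendix A.1:

$$\Sigma=\begin{cases}Q^2(\bar S\bar S^T+LI)&\text{for separate encoders,}\\ Q^2L\,I&\text{for blind encoders, if }\bar S=0,\\ Q^2\alpha\,\langle\|S\|_{\rm op}^2\rangle\,I&\text{for all encoders,}\\ 5Q^2\alpha L\,I&\text{for all encoders, if }\bar S=0.\end{cases} \tag{4}$$

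If $\Sigma=PI$, the variance of an entry of $St$ given $(S,\xi)$ is on average at most $P$. Fano's inequality and the Gaussian maximum entropy bound then give, for a scheme of any size with success probability $p$,

$$p\,\mathcal R\le1+\min\Big\{L\log|\mathcal A|,\ \frac O2\log\Big(1+\frac P{\sigma^2}\Big)\Big\}. \tag{5}$$

The next result uses no hardness hypothesis.

**Theorem 1.** *Let $L$ exceed an absolute constant. Suppose that a scheme of size $T$, with power bound $\Sigma$, succeeds with probability at least $p\ge1/L$. Let $k,d$ be positive integers and $q$ a power of two such that*

$$q^d\ge\frac{8(k+1)LQ\sqrt{OM}}{p\min(\sigma,1)}, \tag{6}$$

$$\mathcal R\ge\frac12\log\det\Sigma+\frac O2\log\frac{350\ln L}p+\big(k+(d-1)O\big)\log(7k^2LQ)+\log\frac4p. \tag{7}$$

*Then problem (2), with $dO$ samples, can be solved with advantage at least $p/(4L)$ by a circuit of size polynomial in $T$, $L$, $k$, $d\log q$, $|\log\sigma|$ and $\log(2+\max|\bar S_{ji}|)$.*

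The proof is in Appendix A. Its idea is that a Gaussian gain is almost uniform modulo $\Delta=(\ln L)^{-1/2}$, so its finer digits can be overwritten by LWE samples. For the resulting matrix, all noiseless outputs lie extremely close to a small number of translates of $\Delta\mathbb Z^O$. Lowering the noise below $\Delta$ then conveys almost nothing more. A scheme of high rate must fail on this matrix, and its success or failure tells LWE samples from uniform ones.

**Theorem 2 (noise floor).** *Assume one of the following, with fixed $c>0$ and $\theta,\epsilon\in(0,1)$:*

1. *(H1) holds, $O\ge L^\theta$ and $\sigma\ge L^{-c}$;*
2. *(H2) holds, $O\ge L^\theta$ and $\sigma\ge2^{-O^{1-\epsilon}}$;*
3. *(H3) holds, $\log O/\log\log L\to\infty$ and $\sigma\ge L^{-c}$.*

*Then polynomial schemes with power bound $\Sigma$ and success probability $p\ge1/L$ satisfy, for all large $L$,*

$$\mathcal R\le\frac12\log\det\frac{\Sigma}{\sigma_*^2},\qquad\sigma_*^2=\frac p{400\ln L}. \tag{8}$$

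*Proof.* Take $d=1$ and the least $q$ that satisfies (6). Put $k=\lceil\sqrt O\rceil$ in cases 1 and 3, and $k=\lceil O^{1-\epsilon/2}\rceil$ in case 2. The last two terms of (7) are then $o(O)$, so for large $L$ a violation of (8) implies (7).

Theorem 1 then gives a circuit whose size, number of samples and inverse advantage are at most $L^{c'}$ for some constant $c'$. In cases 1 and 2 this is at most a fixed power of $k$. In case 3 it is below $2^{k^\delta}$. In cases 1 and 3 we may also assume $q\le L^{c'}$, while in case 2 we have $\log q\le O^{1-\epsilon}+c'\log L\le k^{1-\epsilon/3}$. A violation for infinitely many $L$ therefore contradicts the hypothesis. ∎

For separate binary encoders $\Sigma=\langle SS^T\rangle$. Thus (8) has the low-noise form of the capacity formula used as a benchmark in [1], with $\sigma_*^2$ in place of the physical noise.

For comparison we need three facts about uncoded transmission, proved in Appendix B.1. The last is a noisy form of the lattice method for subset sums [24, 25].

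**Proposition 3.** *Let $M=1$, let $m$ transmitters send uncoded symbols, and let the others send a fixed symbol.*

*(a) Decoding by exhaustive search fails with probability at most $|\mathcal A|^m(2\sigma)^O$.*

*(b) If $\sigma\le L^{-3}$ and $m=O$, a polynomial decoder succeeds with probability tending to one.*

*(c) The same holds for binary inputs and $m=\min\{L,\lfloor\frac12\sqrt{O\ell}\rfloor\}$, provided that $\ell=\log(1/\sigma)\ge\max(O,L^\lambda)$ for some fixed $\lambda>0$.*

## 4. Random Interference

In this section $\bar S=0$. This is the random interference scenario mentioned in [1], and the model of [3] with Gaussian spreading.

### 4.1. Logarithmic Load

**Corollary 4.** *Let the inputs be binary, $\alpha\sim a\log L$ and $\sigma=L^{-c}$, where $c>a>0$. Then $\mathcal C\sim L$. Under (H1), polynomial schemes with success probability bounded away from zero satisfy*

$$\mathcal R\le(1+o(1))\,\frac L{2a},$$

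*even with network encoders.*

*Proof.* We have $2^L(2\sigma)^O=2^{L(1-c/a+o(1))}\to0$. Proposition 3(a) with $m=L$, together with (5), gives the first claim. Theorem 2 with $\Sigma=5\alpha LI$ gives $\mathcal R\le(\frac12+o(1))O\log L$, which is the second. ∎

For large $a$, exhaustive search recovers all $L$ bits without any coding, while under (H1) efficient schemes deliver only a small fraction of them. Irregular, spatially coupled and fountain codes are all subject to this bound when decoded in polynomial time.

Some hypothesis is unavoidable here. If P = NP, the search in Proposition 3(a) takes polynomial time and the gap disappears.

### 4.2. Large Load

When the transmitters greatly outnumber the receivers, the bound (8) is met to leading order. The two schemes below are analysed in Appendices B.2 and B.3. The first uses successive cancellation of low-rate codes, as in [26]. The second uses the rounding argument of [27] to steer the received signal.

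**Proposition 5.** *Let the inputs be binary, $O/\ln L\to\infty$ and $O\le L/16$.*

*(a) For every fixed $\epsilon>0$, the following rate is practical with separate blind encoders:*

$$(1-\epsilon)\,\frac O2\log\Big(1+\frac L{O+\sigma^2}\Big).$$

*(b) The following rate is practical with a network encoder:*

$$O\log\frac L{8\sqrt O\,(\sqrt O+\sigma)\ln^3L}.$$

**Theorem 6.** *Let the inputs be binary, $\log\log L\ll\log O\ll\log L$, and $\sigma^2=L^{-\gamma}$ with fixed $\gamma>-1$. Then Shannon's limit and, under (H3), the practical limit are asymptotic to the entries of table 1.*

**Table 1.** Sum rates at large load, in units of $O\log L$.

| Encoder | Shannon's limit $\mathcal C$ | Practical limit $\mathcal C_{\rm p}$ |
|---|---|---|
| Separate, or blind | $(1+\gamma)/2$ | $\big(1+\min(\gamma,0)\big)/2$ |
| Network | $(2+\gamma)/2$ | $\big(2+\min(\gamma,0)\big)/2$ |

*Proof.* The upper bounds on $\mathcal C$ follow from (4) and (5). The lower bounds on $\mathcal C_{\rm p}$ follow from Proposition 5, because $O=L^{o(1)}$. For $\gamma\le0$ these bounds coincide. For $\gamma>0$, the upper bounds on $\mathcal C_{\rm p}$ follow from (4) and case 3 of Theorem 2. The lower bounds on $\mathcal C$ are proved in Appendix B.4. ∎

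The channel therefore has a transition of its own at $\gamma=0$, where the noise power equals the power received from one transmitter. At higher noise, efficient schemes reach Shannon's limit to leading order. At lower noise Shannon's limit keeps growing and the practical limit stays constant.

In the low-noise phase network coding doubles the practical limit, which supports the proposal of [1]. It does not close the gap, and it gives no leading-order gain unless the encoder knows $S$.

Hypothesis (H1) alone gives nearly the same picture. Take $O\sim L^\theta$ with $0<\theta<1$, and $\gamma\ge0$. By Theorem 2 and Proposition 5, in the units of table 1, the practical limit lies in $[(1-\theta)/2,\,1/2]$ for separate encoders and in $[1-\theta,\,1-\theta/2]$ for network encoders. These intervals are disjoint for $\theta<1/2$, and they shrink to the tabulated values as $\theta\to0$.

### 4.3. Finite Load

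At bounded load, (8) says nothing about binary inputs. It does give a gap at every load above one when the constellation is large enough.

**Corollary 7.** *Let $\alpha\to\alpha_0>1$ and $\mathcal A=\{-Q,\dots,Q\}$ with $Q=\lfloor L^a\rfloor$, $a>0$. Let $\sigma=L^{-c}$ with $c>\max(3,a\alpha_0)$. Then $\mathcal C\sim L\log Q$, and the rate $O\log Q$ is practical. Under (H1), polynomial schemes with success probability bounded away from zero satisfy*

$$\mathcal R\le\Big(1+\frac1{2a}+o(1)\Big)\,O\log Q.$$

*Proof.* An active transmitter sends $\lfloor\log(2Q+1)\rfloor\ge\log Q$ uncoded bits. The first two claims follow from (5) and Proposition 3(a,b). The last is Theorem 2 with $\Sigma=5Q^2\alpha LI$. ∎

For large $a$, the best efficient strategy is thus essentially to use only $O$ transmitters and invert the matrix.

## 5. Multiple Access Channel

The multiple access channel has $O=1$, which lies outside Theorem 2. The parameter $d$ of Theorem 1 covers this case, by storing many LWE samples in successive digits of one gain. The same argument gives the exponent of the practical limit for any number of receivers.

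**Theorem 8.** *Let the inputs be binary and let $\bar S$ have arbitrary polynomially bounded entries. Suppose that $O=L^{\omega+o(1)}$ and $\log(1/\sigma)=L^{\lambda+o(1)}$, with $0\le\omega\le1$ and $\lambda>0$. Then, for both separate and network encoders,*

$$\mathcal C=L^{\min\{1,\ \omega+\lambda\}+o(1)},$$

*and under (H2)*

$$\mathcal C_{\rm p}=L^{\min\{1,\ \max(\omega,\,(\omega+\lambda)/2)\}+o(1)}. \tag{9}$$

*Proof.* By (4), every encoder has a power bound $PI$ with $P$ polynomial in $L$. The formula for $\mathcal C$ follows from (5) and from Proposition 3(a) with $m=\min\{L,\lfloor\frac12O\log(1/\sigma)\rfloor\}$. The lower bound in (9) follows from Proposition 3(b) if $\lambda\le\omega$, and from Proposition 3(c) if $\lambda>\omega$.

For the upper bound, put $\kappa=(\omega+\lambda)/2$, $k=\lceil L^\kappa\rceil$ and $\log q=\lfloor k^{1-\epsilon}\rfloor$. Take $p=1/2$ and the least $d$ that satisfies (6). Then $(d-1)\log q\le L^{\lambda+o(1)}$, so

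$$k+(d-1)O\le L^{\kappa(1+\epsilon)+o(1)}.$$

The circuit of Theorem 1 would have size and inverse advantage polynomial in $k$. Hence (H2) excludes (7), and

$$\mathcal R\le L^{\omega+o(1)}+L^{\kappa(1+\epsilon)+o(1)}.$$

Since $\epsilon>0$ is arbitrary, this and (5) prove (9). ∎

For one receiver and $\lambda\le1$, Shannon's limit is $L^{\lambda+o(1)}$, while under (H2) the practical limit is $L^{\lambda/2+o(1)}$. Uncoded transmission with lattice reduction already reaches this exponent.

## 6. Conclusions

We have bounded the rate of all polynomial schemes on overloaded MIMO Gaussian channels with discrete inputs. Under the standard LWE hypothesis, this rate can be an arbitrarily small fraction of Shannon's limit. Under (H3) we found it to leading order at large load, where network coding doubles it at low noise. Under (H2) we found its exponent at stretched-exponentially small noise, which for one receiver gives a square-root law.

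Three restrictions remain. First, with binary inputs the converse is informative only when the load grows at least logarithmically and the noise is low. It does not cover the regime of fixed load and fixed signal-to-noise ratio used in replica calculations. Second, the converse puts the noise floor at order $1/\ln L$, whereas the scheme of Proposition 5(a) has a floor of order $O$. This difference leaves the constant undetermined when $O=L^\theta$. Third, the time spent adapting to the realised gains is counted, and unlimited precomputation for one fixed matrix is a different problem.

## Appendix A. The Reduction

### A.1. Power Bounds

Given $(S,\xi)$, each entry of $t-\tilde t$ has mean zero and second moment at most $2Q^2$.

For separate encoders the rows of $t-\tilde t$ are conditionally independent. The left side of (3) is then at most $2Q^2M\operatorname{tr}(\Sigma^{-1}\langle SS^T\rangle)$, and $\langle SS^T\rangle=\bar S\bar S^T+LI$.

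For blind encoders $t-\tilde t$ is independent of $S$. If $\bar S=0$ then $\langle S^TS\rangle=OI$, so $\langle\|S(t-\tilde t)\|^2\rangle\le2Q^2OLM$.

For any encoder, $\langle\|S(t-\tilde t)\|^2\rangle\le2Q^2LM\langle\|S\|_{\rm op}^2\rangle$. Finally, $\|G\|_{\rm op}$ has mean at most $\sqrt L+\sqrt O$ [28] and, by the Gaussian Poincaré inequality, variance at most one. Hence $\langle\|G\|_{\rm op}^2\rangle\le5L$. This proves (4).

### A.2. The Interference Matrix

Let $A$ be a $dO\times L$ matrix with entries in $\{0,\dots,q-1\}$, divided into $O\times L$ blocks $A_1,\dots,A_d$. Draw an $O\times L$ matrix $V$ with independent entries uniform on $[0,1)$, and set

$$U=\sum_{s=1}^dq^{-s}A_s+q^{-d}V,\qquad S=\Delta(K+U),\qquad\Delta=(\ln L)^{-1/2}\le1. \tag{A.1}$$

Given $U$, the integers $K_{ji}$ are drawn independently, with probabilities proportional to

$$\exp\Big[-\tfrac12\big(\Delta(K_{ji}+U_{ji})-\bar S_{ji}\big)^2\Big].$$

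**Lemma A.1.** *If $A$ is uniform, the matrix (A.1) is within total variation distance $L^{-17}$ of $\bar S+G$.*

*Proof.* Let $x\sim\mathcal N(\bar x,1)$. By Poisson summation, the fractional part $u$ of $x/\Delta$ has density

$$1+2\sum_{h\ge1}L^{-2\pi^2h^2}\cos\big(2\pi h(u-\bar x/\Delta)\big),$$

which differs from 1 by at most $L^{-19}$. The rule for $K$ is exactly the conditional law of $\lfloor x/\Delta\rfloor$ given $u$. If $A$ is uniform, the entries of $U$ are independent and uniform on $[0,1)$. Summing the distances over the $OL\le L^2$ entries proves the claim. ∎

Call $A$ *lossy* if $A=BC+E\bmod q$, where $B\in\mathbb Z_q^{dO\times k}$ is uniform and the matrices $C$ and $E$ have independent $\chi_k$ entries.

**Lemma A.2.** *If $A$ is lossy, then $S=S_0+S_1$, where the entries of $S_1$ are at most $(k+1)q^{-d}$ in absolute value and $S_0\mathcal A^L$ is contained in at most*

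$$\Lambda=(7k^2LQ)^{k+(d-1)O}$$

*translates of $\Delta\mathbb Z^O$.*

*Proof.* Represent the entries of $B$ in $\{0,\dots,q-1\}$. Over the integers, each block has the form $A_s=B_sC+E_s-qH_s$. Entrywise,

$$q|H_s|\le(q-1)k^2+k+(q-1),$$

so $|H_s|\le k^2+1$. The integer matrices $F_s=E_s-H_{s+1}$ therefore have entries at most $3k^2$ in absolute value. With $\Theta=\sum_sq^{-s}B_s$, substitution in (A.1) gives $S=S_0+S_1$, where

$$S_0=\Delta\Big[K-H_1+\Theta C+\sum_{s=1}^{d-1}q^{-s}F_s\Big],\qquad S_1=\Delta q^{-d}(E_d+V).$$

The bound on $S_1$ is immediate. For $x\in\mathcal A^L$, the vector $(K-H_1)x$ is integral. The class of $S_0x$ modulo $\Delta\mathbb Z^O$ is thus determined by $(Cx,F_1x,\dots,F_{d-1}x)$. This list consists of $k+(d-1)O$ integers, each at most $3k^2LQ$ in absolute value, so it takes at most $\Lambda$ values. ∎

### A.3. The Test

Given $A$, construct $S$ by (A.1). Draw independently the string $\xi$, two messages $w$ and $\tilde w$, the noise $\nu$, and a number $u$ uniform on $[0,1]$. Encode the messages as $t$ and $\tilde t$. Accept if the decoder returns $w$ on input $(St+\nu,S,\xi)$ and

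$$\|\Sigma^{-1/2}S(t-\tilde t)\|\le\sqrt{8OM/p}+u. \tag{A.2}$$

*Uniform input.* On the channel (1), condition (A.2) fails with probability at most $p/4$, by (3) and Markov's inequality. By Lemma A.1, the test accepts with probability at least

$$p-p/4-L^{-17}\ge0.74\,p. \tag{A.3}$$

*Lossy input.* By Lemma A.2 and (6), every input block satisfies

$$\|S_1t\|\le\sqrt{OM}\,LQ(k+1)q^{-d}\le\tfrac18\,p\min(\sigma,1). \tag{A.4}$$

Two Gaussian laws of covariance $\sigma^2I$ whose means differ by $v$ are within total variation distance $\|v\|/(2\sigma)$. Giving the decoder $S_0t+\nu$ in place of $St+\nu$ therefore changes the acceptance probability by at most $p/16$. We make this replacement in the analysis.

Now fix every random variable except $w$, which remains uniform. The output of the decoder is a function of $S_0t$, so distinct accepted messages have distinct values of $S_0t$. By Lemma A.2 these values lie in $\Lambda^M$ translates of $\Delta\mathbb Z^{O\times M}$. By (A.2), (A.4) and $\Sigma\succeq I$, they also lie in the fixed ellipsoid

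$$\big\{y:\ \|\Sigma^{-1/2}(y-S\tilde t)\|\le\sqrt{8OM/p}+9/8\big\}.$$

Consider the points of one translate in this ellipsoid. The cubes of side $\Delta$ centred at them have disjoint interiors. They lie in the concentric ellipsoid of radius

$$\sqrt{8OM/p}+\tfrac98+\tfrac12\sqrt{OM}\le4.5\sqrt{OM/p}.$$

A ball of radius $\rho$ in $\mathbb R^n$ has volume at most $(2\pi e\rho^2/n)^{n/2}$, and $2\pi e(4.5)^2<350$. Comparing volumes, the number of accepted messages is at most

$$\Lambda^M(\det\Sigma)^{M/2}\Big(\frac{350\ln L}p\Big)^{OM/2}.$$

By (7) this is at most $2^N(p/4)^M$. The original test therefore accepts with probability at most

$$p/4+p/16\le0.32\,p. \tag{A.5}$$

### A.4. Completion of the Proof of Theorem 1

We first replace the real arithmetic of the test by a circuit. Its discontinuous steps are the sampling of $K_{ji}$ by comparison with a uniform variable, the extraction of digits of $S$ and $r$, and the comparison (A.2). Conditionally on $A$ and on the appropriate other variables, each step involves a variable whose density is at most $\max(1,q^d/\Delta,1/\sigma)$.

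Discard the Gaussian tails beyond $T+L$ standard deviations, and compute with a number of digits polynomial in the parameters listed in the theorem. For every $A$, all these steps are then reproduced except with probability $p/100$. The digits of $\sigma$, $\bar S$ and $\Sigma^{-1/2}$ are built into the circuit. By (A.3) and (A.5), the advantage is at least $0.4p$.

If the encoder is blind, then $(w,\xi,t,\tilde t)$ is independent of $A$. By averaging, some fixed value of this tuple retains the advantage. We build that value into the circuit, and the encoder never has to be run.

Finally, consider the $L+1$ distributions in which the first $i$ columns of $A$ are lossy and the others uniform, $0\le i\le L$. For some $i\ge1$, the test separates the distributions numbered $i-1$ and $i$ with advantage at least $0.4p/L$. Given an instance $(B,\mathbf y)$ of (2), generate $i-1$ lossy columns from $B$, insert $\mathbf y$ as column $i$, complete $A$ with uniform columns, and apply the test. Fixing the random choices by averaging gives the required circuit. ∎

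## Appendix B. Coding Schemes

We describe the algorithms with exact real numbers. On the events used below, rounding their inputs to polynomially many digits changes the estimated quantities by $o(1)$, which does not affect the conclusions. "With high probability" means with probability tending to one.

### B.1. Uncoded Transmission

Subtract the known symbols, and let $S'$ be the $O\times m$ submatrix of active transmitters. For a non-zero integer vector $x$, the coordinates of $S'x$ are independent Gaussians of variance at least one. Their densities are therefore at most $(2\pi)^{-1/2}$.

(a) The nearest-neighbour decoder prefers $t'\ne t$ to $t$ with probability at most

$$\big\langle\exp\big(-\|S'(t-t')\|^2/8\sigma^2\big)\big\rangle\le(2\sigma)^O.$$

A union bound over $t'$ gives the claim.

(b) The norm of row $i$ of $S'^{-1}$ is the reciprocal of the distance from column $i$ to the span of the other columns. Given those columns, this distance is the absolute value of a Gaussian of unit variance. With probability at least $1-1/L$, all these distances exceed $L^{-2}$. Each coordinate of $S'^{-1}\nu$ then has standard deviation at most $1/L$, and rounding $S'^{-1}r$ recovers $t$ with high probability.

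(c) Consider the rank $m$ lattice $\{(x,S'x/\sigma):x\in\mathbb Z^m\}$ and the target $(0,r/\sigma)$. With high probability, the lattice point with $x=t$ is within distance $L$ of the target. Babai's algorithm [29] finds, in polynomial time, a lattice point whose distance is at most $2^{m/2}$ times the minimum.

If it finds a different point, the lattice has a non-zero vector of norm at most $D=3L\,2^{m/2}$. There are at most $(3D)^m$ candidates $x$ for such a vector, and each satisfies $\|S'x\|_\infty\le\sigma D$ with probability at most $(\sigma D)^O$. For large $L$ we have $3D\le2^m$. Also $m^2\le O\ell/4$ and $m\le\ell/2$. The probability that such a vector exists is therefore at most

$$2^{m^2+mO-O\ell}\le2^{-O\ell/4}.\qquad∎$$

### B.2. Separate Encoders

We prove Proposition 5(a). Fix $\epsilon\in(0,1/2)$, let $S_i$ be column $i$ of $S$, and put

$$v_i=\frac{\sum_{l<i}(S_i^TS_l)^2}{\|S_i\|^4}+\frac{\sigma^2}{\|S_i\|^2},\qquad\bar v_i=(1+\epsilon)\,\frac{O+i+\sigma^2}O.$$

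The variable $\|S_i\|^2$ is chi-squared with $O$ degrees of freedom, and $\sum_{l<i}(S_i^TS_l)^2/\|S_i\|^2$ is chi-squared with $i-1$. A chi-squared variable with $m$ degrees of freedom differs from $m$ by more than $\delta(m+O)$ with probability at most $2e^{-c_\delta O}$, where $c_\delta>0$. Since $O/\ln L\to\infty$, with high probability $1+v_i\le\bar v_i$ for all $i$. Fix such an $S$.

Transmitter $i$ divides its message into packets of $b$ bits. Each packet has its own codebook, contained in $\xi$, of $2^b$ independent uniform words in $\{\pm1\}^{n_i}$, where

$$n_i=\Big\lceil\frac{2\bar v_ib\ln2}{(1-\epsilon)^3}\Big\rceil,\qquad M=\lceil n_L/\epsilon\rceil.$$

It sends $\lfloor M/n_i\rfloor$ packets and fills the remaining positions with random signs from $\xi$. Averaged over $\xi$, all transmitted symbols are independent and uniform.

The decoder treats the transmitters in the order $L,L-1,\dots,1$. To bound the probability of a first error at transmitter $i$, we may suppose that the true signals of those with larger index have been subtracted. Applying $S_i^T/\|S_i\|^2$ to the remainder gives $y^\mu=t_i^\mu+z^\mu$. The $z^\mu$ are independent of one another and of the codebooks of transmitter $i$, and $\langle e^{sz^\mu}\rangle\le e^{s^2v_i/2}$ for all real $s$.

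For each packet, the decoder looks for a unique word $x$ with $\sum_\mu x^\mu y^\mu\ge(1-\epsilon)n_i$. By the Chernoff bound, the true word fails this test with probability at most

$$e^{-\epsilon^2n_i/2\bar v_i}\le2^{-\epsilon^2b}.$$

For a false word, $\langle e^{sx^\mu y^\mu}\rangle\le e^{s^2(1+v_i)/2}$. It passes with probability at most

$$e^{-(1-\epsilon)^2n_i/2\bar v_i}\le2^{-b/(1-\epsilon)}.$$

A packet is therefore lost with probability at most $2^{1-\epsilon^2b}$.

The number of packets is at most $LM\le bL^{c'}$, with $c'$ independent of $b$. The choice $b=\lceil(c'+1)\epsilon^{-2}\log L\rceil$ makes the total error probability vanish. It also keeps $2^b$, and hence the size of the scheme, polynomial. For large $L$, transmitter $i$ has rate at least

$$\frac{(1-\epsilon)b}{n_i}\ge\frac{(1-\epsilon)^6}{2\ln2}\,\frac O{O+i+\sigma^2}. \tag{B.1}$$

The sum over $i$ is at least $(1-\epsilon)^6\frac O2\log\big(1+L/(O+1+\sigma^2)\big)$. Since $O\to\infty$ and $\epsilon$ is arbitrary, the claim follows. ∎

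### B.3. Network Encoder

We prove Proposition 5(b), with $M=1$. Put

$$Y=\frac L{\sqrt O\ln L},\qquad h=\big\lceil3(\sqrt O+\sigma)\ln^2L\big\rceil.$$

The message selects a target $y\in(h\mathbb Z\cap[-Y,Y])^O$. This carries at least $O\log(Y/2h)$ bits, which is at least the stated rate.

We first show that, with high probability and uniformly in $y$, the polytope $\{x\in[-1,1]^L:Sx=y\}$ is not empty. This is clear for $y=0$. Otherwise consider $x=S^T(SS^T)^{-1}y$.

The least singular value of $S$ exceeds $\sqrt L-\sqrt O-s$ with probability at least $1-e^{-s^2/2}$ [28]. It is therefore at least $\sqrt L/2$ with high probability, and then $\|x\|\le2\sqrt L/\ln L$. The law of $S$ is invariant under right multiplication by orthogonal matrices, so $x/\|x\|$ is uniform on the sphere. With high probability, therefore,

$$\|x\|_\infty\le3\|x\|\sqrt{\ln L/L}\le6/\sqrt{\ln L}<1.$$

The encoder finds a vertex of the polytope by linear programming. At most $O$ of its coordinates differ from $\pm1$. Using $\xi$, it rounds these independently to $\pm1$, preserving their means, and transmits the result $t$.

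With high probability all entries of $S$ are at most $3\sqrt{\ln L}$ in absolute value. Hoeffding's inequality then gives, for each receiver $j$,

$$\Pr\big(|(St-y)_j|>\sqrt O\ln^2L\big)\le2\exp\big(-\tfrac1{18}\ln^3L\big).$$

Also $\|\nu\|_\infty\le\sigma\ln L$ with high probability. Hence $\|r-y\|_\infty\le h/3$ with high probability, and the decoder recovers $y$ by rounding. ∎

### B.4. Shannon's Limit at Large Load

Assume the setting of Theorem 6 with $\gamma>0$, and put

$$m=\Big\lfloor O\log\frac1{4\sigma}\Big\rfloor\sim\frac\gamma2\,O\log L.$$

Note that $m=L^{o(1)}$. Let the first $m$ transmitters send uncoded bits. Once the other signals have been removed, exhaustive search recovers these bits with error probability at most $2^{-O}$ per channel use, by Proposition 3(a).

For separate blind encoders, let the transmitters $i>m$ use the scheme of B.2. Its analysis is unchanged, because the uncoded bits are independent and uniform. By (B.1) their sum rate is at least $\big((1-\epsilon)^6-o(1)\big)\frac12O\log L$. Since $M$ is polynomial, $M2^{-O}\to0$. Adding the $m$ uncoded bits gives the coefficient $(1+\gamma)/2$.

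For a network encoder, let the last $L-m$ transmitters use the scheme of B.3, with $h$ increased by $\lceil9m\sqrt{\ln L}\rceil$. With high probability the uncoded bits contribute at most $3m\sqrt{\ln L}$ to each output, so the target is still recovered. Since $h=L^{o(1)}$, it carries $(1-o(1))O\log L$ bits. The decoder recomputes the symbols of these transmitters from the target, $S$ and $\xi$, subtracts them, and searches for the uncoded bits. This gives the coefficient $(2+\gamma)/2$. ∎
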